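# Maximin and minimax at once: simultaneously optimal designs for categorical data

Claude

*Autonomous unpublished manuscript*

## Abstract

A design of $n$ points in the Boolean hypercube of dimension $d$ is usually judged by its packing radius, its covering radius and its average covering. When $n$ is subexponential in $d$, good and mediocre designs differ only in the second-order terms of these measures. At that scale, algebraic codes pack well but cover poorly, and random designs do the opposite. We show that this conflict can be avoided. For budgets $d\ll n\le d^{1+o(1)}$, prescribed up to a factor of about two, we construct in randomized polynomial time a single design that is optimal for all three measures up to $o(\sqrt{d\ln(n/d)})$. No method that adds points one at a time can achieve this at every size. The main tool is a tower of randomly glued affine planes, which preserves the inner products between design points while removing all deep holes. It also gives $q+1$ real mutually unbiased bases that cannot be extended even approximately: every unit vector has a coefficient $\Omega(\sqrt{\ln q})$ times the unbiased value, which is the largest possible order.

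## 1. Introduction

Diversity can be asked of a design in several ways. Its points should be far from each other (maximin), no point of the space should be far from the design (minimax), and a typical point should be close to it. Malherbe et al. (2024) studied these three criteria for categorical data. They proposed two greedy algorithms, GIPPR and GAC, with factor-two guarantees, and left the combination of the criteria to future work. This raises a basic question: does one have to choose between them?

A factor-two guarantee on the radii cannot answer it. For $n$ polynomial in $d$, even a random design has packing radius $d/4-o(d)$, and its two covering measures are $d/2-o(d)$, which is optimal to first order. At second order there is a real obstacle. Good packings come from algebraic codes. These sit inside larger codes that pack almost as well, and every additional codeword is a deep hole of the design. A design that is both maximin and minimax must therefore be a near-orthogonal system to which nothing remotely near-orthogonal can be added. In this paper we build such systems. Our contributions are the following:

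1. we prove that one design can be optimal to second order for all three measures when $d\ll n\le d^{1+o(1)}$ (Theorem 3.2);
2. we deduce that sequential constructions, including GIPPR and GAC, must lose a full second-order term (Corollary 3.3);
3. we introduce a tower of affine planes in which every vector has large coefficients (Theorem 4.3), and obtain mutually unbiased bases that are as far from extendible as possible (Corollary 4.4);
4. we turn the tower into a polynomial-time algorithm that works in every large dimension (Theorem 4.5).

**Related continuous works.** Maximin and minimax designs go back to Johnson et al. (1990). Their joint behavior is measured by the ratio of the covering radius to the packing radius, studied by Butler (1972) for lattices and more recently by Sakai & Goda (2026) for computer experiments. Farthest-point insertion (Gonzalez, 1985) keeps this ratio at most two, and Pronzato & Zhigljavsky (2023) showed that nested designs cannot do better asymptotically. Corollary 3.3 rests on the same elementary obstruction. In the last step of our construction we add up gains over blocks of coordinates, a device familiar from direct sums of covering codes and related to the polytopes of Kochol (1994).

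**Related discrete works.** The optimal covering radius is $d/2-\Theta(\sqrt{d\ln(n/d)})$, by Spencer's theorem (1985) and a random construction. Rabani & Shpilka (2010) gave explicit covering codes of polynomial size. Random designs, however, have minimum distance $d/2-\Theta(\sqrt{d\ln n})$. Kerdock and dual BCH codes of polynomial size have minimum distance $d/2-O(\sqrt d)$, but the supercode argument shows that their covering radius is also $d/2-O(\sqrt d)$ (MacWilliams & Sloane, 1977; Cohen et al., 1997). We know of no earlier family in which $d/2$ minus the covering radius exceeds, by an unbounded factor, both $\sqrt d$ and $d/2$ minus the minimum distance.

One level of our tower is the construction of unbiased bases from nets by Wocjan & Beth (2005), and the freedom we use to glue Hadamard blocks is of the kind described by Diţă (2004). Unextendible bases are known in the exact sense that no vector is unbiased to all of them (Mandayam et al., 2014; Jedwab & Yen, 2016). Reis & Song (2026) raised the discrepancy of a Hadamard matrix by a constant factor by making part of it random. The new ingredients here are the iteration of the net construction and the fourth-moment argument showing that iteration destroys all holes.

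## 2. Categorical designs: problem statement and diversity measures

### 2.1. Problem statement and notations

**Setup.** We write the hypercube as $\mathcal X=\{-1,1\}^d$, so that $d_H(x,v)=(d-\langle x,v\rangle)/2$. A design $D_n$ is a set of $n$ points of $\mathcal X$. We let $d\to\infty$ in the regime
$$n/d\to\infty,\qquad \ln n/\ln d\to1, \tag{1}$$
and measure second-order terms in the unit
$$\Delta=\sqrt{\tfrac d2\ln\tfrac nd}.$$

**Notations.** We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is the Euclidean norm. A Hadamard matrix is a square sign matrix with orthogonal rows. The integer $q$ is always a power of two, and $\mathbb F$ is the field with $q$ elements. For $z,w\in\mathbb F^j$, the product $z\cdot w$ is the dot product of their binary expansions.

### 2.2. Diversity measures

**Definition 2.1. (Diversity measures).** With $X$ uniform on $\mathcal X$, the packing radius, covering radius and average covering are
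$$\mathtt{PR}(D_n)=\min_{v\ne v'\in D_n}\frac{d_H(v,v')}2,\qquad \mathtt{CR}(D_n)=\max_{x\in\mathcal X}d_H(x,D_n),\qquad \mathtt{AC}(D_n)=\mathbb E\,d_H(X,D_n).$$

The first should be large and the other two small. Their optimal values $\mathtt{PR}^*_n$, $\mathtt{CR}^*_n$ and $\mathtt{AC}^*_n$ are non-increasing in $n$.

## 3. Optimal categorical designs: one design for three measures

We start with the limits that apply to each measure separately. They follow from standard techniques. The proofs for this section are in Appendix A.

**Proposition 3.1. (Limits for each measure).** *In the regime (1), every design satisfies*
$$\mathtt{PR}(D_n)\le\frac{d+1}4,\qquad \mathtt{CR}(D_n)\ge\frac d2-(1+o(1))\Delta,\qquad \mathtt{AC}(D_n)\ge\frac d2-\sqrt{\tfrac d2\ln n}.$$

Our main result is that the three limits can be reached together.

**Theorem 3.2. (Simultaneous optimality).** *Let $q=q(d)$ be powers of two with $q\to\infty$ and $\ln q=o(\ln d)$. There are designs of $n=(2-o(1))qd$ points such that*
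$$\mathtt{PR}(D_n)\ge\frac d4-o(\Delta),\qquad \mathtt{CR}(D_n)\le\frac d2-(1-o(1))\Delta,\qquad \mathtt{AC}(D_n)\le\frac d2-\sqrt{\tfrac d2\ln n}+o(\sqrt d).$$
*In particular, each measure is within $o(\Delta)$ of its optimum. If $(\ln q)^6\le\ln d$, the first bound improves to $\mathtt{PR}(D_n)\ge d/4-(2+o(1))\sqrt d$.*

These rates differ from the rate $d/2-\Theta(\ln n)$ stated for both radii in Proposition 3.2 of Malherbe et al. (2024). The proof of that statement uses the entropy bound $H(x)\le(1+2x)/2$, which fails at $x=1/4$, and we do not rely on it.

The next result shows that the budget has to be known in advance.

**Corollary 3.3. (The price of sequential designs).** *In the regime (1), any two designs $D_n\subset D_{n+1}$ satisfy*
$$\big(\mathtt{CR}(D_n)-\mathtt{CR}^*_n\big)+2\big(\mathtt{PR}^*_{n+1}-\mathtt{PR}(D_{n+1})\big)\ge(1-o(1))\Delta .$$

Thus, at every step, a sequential method is suboptimal at second order for either its current covering radius or its next packing radius.

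## 4. Algorithms for the construction of simultaneously optimal designs

We first build near-orthogonal Hadamard matrices without holes, and then assemble their rows into a design. The proofs are in Appendix B.

### 4.1. A tower of affine planes

**Definition 4.1. (Systems).** A *$\rho$-system of order $m$* is a family $(H_\lambda)_{\lambda\in\mathbb F}$ of Hadamard matrices of order $m$ in which rows of different matrices have inner product at most $\rho\sqrt m$ in absolute value.

When $\rho=1$, Parseval's identity forces equality. The matrices $m^{-1/2}H_\lambda$ and the identity are then $q+1$ mutually unbiased bases.

**Algorithm statement.** We use a tree of depth $j$ whose nodes at depth $l$ are the pairs $(u,w)\in\mathbb F^l\times\mathbb F^l$. The $q^2$ children of a node are obtained by appending a point $(u',w')$ of the plane $\mathbb F^2$. Children with the same $u'$ form a *column*, and children with $w'=\lambda u'+b$ form the *line* of slope $\lambda$ and intercept $b$.

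A *gate* takes two arrays $y,y'$ of length $M$ and returns the array of length $2M$ with entries
$$y_a+y'_{\sigma(a)}\quad\text{and}\quad y_a-y'_{\sigma(a)},\qquad a\in[M].$$
Each gate has its own uniformly random permutation $\sigma$, drawn once and independently of all others. Algorithm 1 defines the matrices through their action on a vector $x$.

> **Algorithm 1. Tower of planes**
>
> **Require:** a depth $j$ and a seed $\rho$-system $(H^0_\lambda)$ of order $m_0$. Set $m=q^{2j}m_0$ and index $x\in\mathbb R^m$ by $\mathbb F^j\times\mathbb F^j\times[m_0]$.
>
> For each slope $\lambda\in\mathbb F$:
> 1. At each leaf $v=(u,w)$, set $\hat x_v=\sum_{z}(-1)^{z\cdot w}x(u,z,\cdot)$ and $Y^\lambda_v=m^{-1/2}H^0_\lambda\hat x_v$.
> 2. At each internal node $v$, from the leaves upwards, and for each line of slope $\lambda$, merge the $q$ arrays of the children on that line through a complete binary tree of gates. Concatenate the $q$ results to form $Y_v^\lambda$.
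> 3. Define $H_\lambda$ by $Y^\lambda_{\rm root}=m^{-1/2}H_\lambda x$.

**Theoretical analysis.** Lines of different slopes meet exactly once. For this reason, depth does not increase the normalized inner products.

**Proposition 4.2. (The tower preserves inner products).** *For all choices of the permutations, Algorithm 1 returns a $\rho$-system of order $m$.*

On the other hand, two children in different columns always share a line. At each level, a vector is therefore either spread over many nodes or gains fourth moment. In a deep tower, both cases produce large coefficients.

**Theorem 4.3. (The tower has no holes).** *Let $q,\theta\to\infty$ with $\theta^2\le(\ln q)/5$. Set*
$$j=\lceil\theta^{10}\rceil,\qquad B=\ln q,\qquad a_0=\theta-2\theta^{7/8},$$
*and assume $m_0\ge q^{j+1}$. With probability $1-o(1)$, the following holds for all $x\in\mathbb R^m$ with $\|x\|^2=m$ and $\|x\|_\infty\le B$. Let $Y$ be uniform among the $qm$ entries of the vectors $m^{-1/2}H_\lambda x$. Then either $\max|Y|>B$, or there is $a\in[a_0,B]$ with*
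$$\mathbb P(|Y|\ge a)\ge a^{-6}e^{-(1+o(1))\theta^2/2},$$
*where the $o(1)$ does not depend on $x$.*

**Corollary 4.4. (Unbiased bases with no approximate extension).** *Let $q$ be a large power of two and $m$ a power of four with $\ln m\ge(\ln q)^6$. There are $q+1$ mutually unbiased bases of $\mathbb R^m$ such that every unit vector $x$ satisfies $|\langle x,b\rangle|\ge\sqrt{\ln q/(6m)}$ for some basis vector $b$. This is optimal up to the constant.*

### 4.2. From the tower to a design

**Algorithm statement.** Algorithm 2 places $k$ independently shuffled copies of the tower side by side, so that their gains add up. Multiplying the blocks by Hadamard signs prevents cancellation between them. The few coordinates left over are filled at random.

> **Algorithm 2. Maximin–minimax design**
>
> **Require:** $d$, $q$ and an accuracy $\varepsilon\in(0,1/2)$.
> 1. Let $k\ge16$ be the least power of two with $(2\ln q/k)^5+1\le\ln d/(8\ln q)$. Set $\theta^2=2(1-\varepsilon)(\ln q)/k$ and $j=\lceil\theta^{10}\rceil$.
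> 2. Let $p\equiv3\pmod 4$ be the largest prime with $kq^{2j}(p+1)^2\le d$. Run Algorithm 1 on the $2$-system of order $(p+1)^2$ from Lemma B.1. This gives $qm$ rows of length $m$.
> 3. Independently for each $g\in[k]$, list these rows in uniformly random order and with independent uniform signs, as $v_{g,1},\dots,v_{g,qm}$.
> 4. Let $A$ be a Hadamard matrix of order $k$ whose first row is all ones. For $i\in[qm]$ and $c\in[k]$, set $u_{i,c}=(A_{c1}v_{1,i},\dots,A_{ck}v_{k,i})$.
> 5. For $c\le k/2$, draw independent uniform $f_{i,c}\in\{-1,1\}^{d-km}$ and set $f_{i,c+k/2}=-f_{i,c}$.
> 6. **Return** the $n=2kqm$ points $(\pm u_{i,c},f_{i,c})$.

**Theoretical analysis.** The output has small inner products with itself and a large inner product with every point of the space.

**Theorem 4.5. (Guarantees).** *Fix $\varepsilon$ and let $q$ be as in Theorem 3.2. Then $n=(2-o(1))qd$ and $k=o(\ln q)$. For large $d$, we have $k=16$ if $(\ln q)^6\le\ln d$. With probability $1-o(1)$, the output satisfies*
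$$\max_{v\neq v'\in D_n}\langle v,v'\rangle\le(2+o(1))\sqrt{kd},\qquad \min_{x\in\mathcal X}\max_{v\in D_n}\langle x,v\rangle\ge(1-o(1))\sqrt{2(1-\varepsilon)d\ln q}.$$

*Remark 4.6.* **(Numerical complexity).** Each matrix passes through $j\log_2q=O(\ln d)$ layers of gates, so the running time is polynomial in $d$. The algorithm solves no integer program and never enumerates $\mathcal X$. It does not certify the covering radius of its output.

## 5. Discussion and Conclusion

For binary variables and budgets $d\ll n\le d^{1+o(1)}$, the three diversity measures are compatible to second order, and the conflict between packing and covering is a cost of building designs sequentially. The results are asymptotic, and we have not tried to make the constants practical.

Two questions remain open. The first is whether Theorem 3.2 holds for $n=d^t$ with $t>1$ fixed. Our tower needs a growing number of levels, each of which multiplies the dimension by about $(n/d)^2$, so it does not reach this range. The second is whether the loss in the packing radius can be reduced to $o(\sqrt d)$.

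## A. Supplementary material for Section 3

### A.1. Additional results

We use the following rounding theorem (Spencer, 1985; Lovász et al., 1986). If $A$ is an $n\times s$ sign matrix with $s\le n$ and $y\in[-1,1]^s$, then some $x\in\{-1,1\}^s$ satisfies
$$\|A(x-y)\|_\infty=O\big(\sqrt{s\ln(2n/s)}\big). \tag{2}$$

The next lemma says that a good packing has a good average covering.

**Lemma A.1.** *If distinct points of $D_n$ have inner product at most $g\le d$, then, as $n\to\infty$,*
$$\mathbb E\max_{v\in D_n}\langle X,v\rangle\ge\sqrt{d-g}\,\big(\sqrt{2\ln n}-o(1)\big)-O\big(d^{1/3}(\ln n)^{2/3}\big).$$

### A.2. Proofs of the results

**Proof of Lemma A.1.** We use Lindeberg's method as in Chatterjee (2005). The function $\beta^{-1}\ln\sum_v e^{\beta\langle x,v\rangle}$ is within $(\ln n)/\beta$ of $\max_v\langle x,v\rangle$, and its third derivative in each coordinate is $O(\beta^2)$. Replacing the coordinates of $X$ one by one with standard Gaussians therefore changes the expected maximum by $O(d\beta^2+(\ln n)/\beta)$. Take $\beta=((\ln n)/d)^{1/3}$.

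Since $\|v-v'\|^2\ge2(d-g)$, the Sudakov–Fernique inequality bounds the expected Gaussian maximum below by that of $n$ independent $\mathcal N(0,d-g)$ variables. The latter equals $\sqrt{d-g}\,(\sqrt{2\ln n}-o(1))$. ∎

**Proof of Proposition 3.1.** Expanding $\|\sum_v v\|^2\ge0$ shows that some pair has inner product at least $-d/(n-1)\ge-1$. This is Plotkin's bound on $\mathtt{PR}$. The bound on $\mathtt{AC}$ is the sub-Gaussian estimate $\mathbb E\max_v\langle X,v\rangle\le\sqrt{2d\ln n}$.

For $\mathtt{CR}$ we use the walk of Lovett & Meka (2015). Put
$$\kappa=1/\ln(n/d),\qquad Q=(1+3\kappa)d,\qquad a^2=2Q\ln\frac n{\kappa^4d}.$$
Start at $x(0)=0$. Let $I_t=\{i:|x_i(t)|<1\}$, and let $J_t$ be the set of design points with $\langle x(t),v\rangle=a$. Run a Brownian motion in the subspace of vectors supported on $I_t$ and orthogonal to $J_t$. Stop at the first time $\tau$ at which

- (i) $|I_t|\le\kappa d$, or
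- (ii) $|J_t|\ge\kappa^2d$, or
- (iii) $\int_0^t|I_s|\,ds=Q$.

Each martingale $\langle x(t),v\rangle$ has quadratic variation at most $Q$ up to time $\tau$, so it reaches $a$ with probability at most $e^{-a^2/(2Q)}=\kappa^4d/n$. Hence (ii) has probability at most $\kappa^2$.

Before $\tau$, the subspace has dimension at least $(1-\kappa)|I_t|$. Thus
$$d\ge\mathbb E\|x(\tau)\|^2\ge(1-\kappa)\,\mathbb E\int_0^\tau|I_s|\,ds,$$
and (iii) has probability at most $1/((1-\kappa)(1+3\kappa))\le1-\kappa$.

So (i) occurs with positive probability. Rounding the remaining coordinates by (2) changes each inner product by $O(\sqrt d)$. We obtain $x\in\mathcal X$ with $\max_v\langle x,v\rangle\le a+O(\sqrt d)=(2+o(1))\Delta$. ∎

**Proof of Theorem 3.2.** Apply Theorem 4.5, and let $\varepsilon\to0$ slowly enough for its conclusions to remain valid. Since $k=o(\ln q)$ and $2\Delta=(1+o(1))\sqrt{2d\ln q}$, its two inequalities give the bounds on $\mathtt{PR}$ and $\mathtt{CR}$. The case $k=16$ gives the improved bound on $\mathtt{PR}$. Lemma A.1 with $g=O(\sqrt{d\ln d})$ gives the bound on $\mathtt{AC}$. ∎

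**Proof of Corollary 3.3.** The point added to $D_n$ is within $\mathtt{CR}(D_n)$ of it, so $2\mathtt{PR}(D_{n+1})\le\mathtt{CR}(D_n)$. The left-hand side is therefore at least $2\mathtt{PR}^*_{n+1}-\mathtt{CR}^*_n$. Apply Theorem 3.2 with one size below $n$ and one above $n+1$, both within a constant factor of $n$. Monotonicity gives $\mathtt{CR}^*_n\le d/2-(1-o(1))\Delta$ and $\mathtt{PR}^*_{n+1}\ge d/4-o(\Delta)$. ∎

## B. Supplementary material for Section 4

### B.1. Additional results

The seeds are a variant of the construction of Wocjan & Beth (2005).

**Lemma B.1. (Seeds).** *There is a $1$-system of order $h^2$ if $h\ge q$ is a power of two. There is a $2$-system of order $h^2$ if $h=p+1$ for a prime $p\ge q$ with $p\equiv3\pmod4$.*

Next we measure how far the two inputs of a gate are from being independent. Fix $x$ and a gate with inputs $y,y'$. With $a$ uniform on $[M]$, define
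$$C(t,t')=\operatorname{Cov}\big(\mathbb I\{|y_a|>t\},\,\mathbb I\{|y'_{\sigma(a)}|>t'\}\big),\qquad \Gamma=\int_0^\infty\!\!\int_0^\infty tt'\,|C(t,t')|\,dt\,dt'.$$
Writing $f(|y|)=f(0)+\int_0^\infty f'(t)\,\mathbb I\{|y|>t\}\,dt$ with $f(t)=t^2$ and $f(t)=\cos st$ gives
$$|\operatorname{Cov}(y_a^2,\,y'^2_{\sigma(a)})|\le4\Gamma,\qquad|\operatorname{Cov}(\cos sy_a,\,\cos sy'_{\sigma(a)})|\le s^4\Gamma. \tag{3}$$
A gate is in *stage* $l$ if it is used to merge arrays of nodes at depth $l$. We then give it the weight $\omega=q^{-l-1}$.

**Lemma B.2. (Uniform mixing).** *Under the assumptions of Theorem 4.3, with probability $1-o(1)$, every $x$ with $\|x\|^2=m$ and $\max|Y|\le B$ satisfies $\sum\omega\Gamma\le q^{-1/8}$. The sum runs over all gates of all slopes.*

Finally, a sum of many small symmetric variables has tails at least as heavy as Gaussian ones.

**Lemma B.3. (Lower bound on tails).** *Let $\xi_i$ be finitely many independent symmetric variables with $\mathbb E\xi_i^2\le\theta^{-6}$ and $\sum_i\mathbb E[\xi_i^2;|\xi_i|\le\theta^2]\ge1-1/\theta$. Then, uniformly as $\theta\to\infty$,*
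$$\mathbb P\Big(\sum_i\xi_i\ge\theta-\theta^{7/8}\Big)\ge e^{-(1+o(1))\theta^2/2}.$$

### B.2. Proofs of the results

**Proof of Lemma B.1.** Let $A$ be a Sylvester or Paley Hadamard matrix of order $h$. We choose $q$ families of $h$ maps $[h]\to[h]$, such that the graphs in one family partition $[h]^2$ and graphs from different families meet in at most $\rho$ points.

In the first case, take the lines of $q$ different slopes over the field with $h$ elements, so that $\rho=1$. In the second case, take $q$ cosets of a cyclic subgroup of $\mathrm{PGL}_2(\mathbb F_p)$ of order $p+1$ acting regularly on the projective line. Distinct Möbius maps agree in at most two points, so $\rho=2$.

To a map $f$ and an index $a\in[h]$, associate the row $(u,z)\mapsto A_{au}A_{f(u)z}$. Two such rows have inner product
$$h\sum_{u:f(u)=f'(u)}A_{au}A_{a'u}.$$
This vanishes for distinct rows of one family, and is at most $\rho h$ in absolute value across families. ∎

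**Proof of Proposition 4.2.** The map from $x$ to the leaf arrays is a multiple of an orthogonal map, and each layer of gates is $\sqrt2$ times an orthogonal map. Hence $H_\lambda$ is a multiple of an orthogonal matrix.

Unwinding the gates, an entry of $H_\lambda x$ is obtained as follows. Choose a line of slope $\lambda$ at the root, then one at each child on that line, and so on. Add up, over the leaves $v$ reached, the inner product of $\hat x_v$ with a signed row of $H_\lambda^0$. Exactly one leaf $(u,w)$ is reached for each $u\in\mathbb F^j$, so the row of $H_\lambda$ has entries $\pm1$.

For two different slopes, the chosen lines meet exactly once at each common node, so the two sets of leaves share exactly one leaf. By orthogonality of the characters $(-1)^{z\cdot w}$, the inner product of the two rows is $\pm q^j$ times that of two seed rows. Its absolute value is at most $q^j\rho\sqrt{m_0}=\rho\sqrt m$. ∎

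**Proof of Lemma B.2.** There are $j\log_2q$ layers of gates. Fix one, and condition on the permutations of the earlier layers. Let $\nu=2^h\le q^j$, where $h$ is the number of layers that remain, including this one. Set
$$N=m/\nu,\qquad L=(j+1)\ln q,\qquad \delta=q^{-1/14},\qquad \eta=q^{-2/7}.$$
Let $\Phi x\in\mathbb R^{qm}$ list the inputs of the layer over all slopes. For each slope, this map is $\nu^{-1/2}$ times an orthogonal map. Thus $\|\Phi x\|^2=qN$, and at most $qN/\delta^2$ entries exceed $\delta$ in absolute value.

If the layer comes after $i$ other layers of stage $l$, then $M=mq^{-2l}2^i$ and $\nu=q^l2^{-i}$, so $\omega=M/(qN)$. The layer has at most $qm/m_0\le N$ gates.

*Step 1: truncation.* Since $\max(|y+y'|,|y-y'|)=|y|+|y'|$, the assumption $\max|Y|\le B$ bounds the entries of all layers by $B$. Since $|C(t,t')|\le\mathbb P(|y'_a|>t')$, the region $t\le\delta$ contributes to $\Gamma$ at most $\delta^2/4$ times the mean square of $y'$. The region $t'\le\delta$ is symmetric. Therefore
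$$\sum_{\rm layer}\omega\Gamma\le\delta^2+\frac{B^2R(x)}{qN},\qquad\text{where}\quad R(x)=\sum_{\rm layer}M\iint_{[\delta,B]^2}|C(t,t')|\,dt\,dt'. \tag{4}$$
We bound $R$ on the whole sphere $\|x\|^2=m$.

*Step 2: a net.* We adapt the usual proof of the dual Sudakov inequality (Ledoux & Talagrand, 1991). Let $W$ be the symmetric set of $z\in\mathbb R^m$ for which at most $4N$ entries of $\Phi z$ exceed $\eta$ in absolute value. Let $G$ be a centered Gaussian vector with covariance $\frac{\nu\eta^2}{2L}I$.

Each entry of $\Phi G$ exceeds $\eta$ in absolute value with probability at most $2e^{-L}\le2/(q\nu)$. Markov's inequality gives $\mathbb P(G\in W)\ge1/2$. By the symmetry of $W$, every $x$ on the sphere satisfies
$$\mathbb P(G\in x+W)\ge\tfrac12e^{-NL/\eta^2}.$$
A maximal subset $\mathcal N$ of the sphere with disjoint translates $x'+W$ therefore has at most $2e^{NL/\eta^2}$ points. By maximality, every $x$ on the sphere has some $x'\in\mathcal N$ such that $\Phi x$ and $\Phi x'$ differ by more than $2\eta$ in at most $8N$ entries.

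*Step 3: concentration on the net.* Fix $x'\in\mathcal N$ and $t,t'\ge\delta$. For one gate, let $I$ and $I'$ be the sets of indices at which its inputs exceed $t$ and $t'$ in absolute value. Then
$$MC(t,t')=|\sigma(I)\cap I'|-|I||I'|/M.$$
Hoeffding's bound for sampling without replacement (1963) gives $\mathbb Ee^{\tau M|C|}\le2e^{\tau^2|I|/8}$. The gates are independent, and $\sum|I|\le qN/\delta^2$. Take $\tau=\delta/(\eta\sqrt q)$ and apply Jensen's inequality to the integral over $(t,t')$. This gives
$$\mathbb Ee^{\tau R(x')/B^2}\le2^Ne^{N/(8\eta^2)}\le e^{N/\eta^2}.$$
By Markov's inequality and a union bound, outside an event of probability $2e^{-2L}$,
$$R(x')\le\frac{4B^2LN\sqrt q}{\delta\eta}\qquad\text{for all }x'\in\mathcal N.$$

*Step 4: leaving the net.* Changing one indicator changes $MC(t,t')$ by at most one. For a given entry, the indicators for $x$ and $x'$ differ on a set of thresholds in $[\delta,B]$ whose length is at most the difference of the two values. This set is empty unless one of the values exceeds $\delta$ in absolute value. Hence
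$$|R(x)-R(x')|\le B\big(2\eta\cdot2qN/\delta^2+8NB\big).$$
Substituting into (4),
$$\sum_{\rm layer}\omega\Gamma\le\delta^2+\frac{4B^4L}{\delta\eta\sqrt q}+\frac{4B^3\eta}{\delta^2}+\frac{8B^4}q=q^{-1/7}(\ln q)^{O(1)}.$$
There are $(\ln q)^{O(1)}$ layers. Summing these bounds and the failure probabilities proves the lemma. ∎

**Proof of Lemma B.3.** Given the absolute values of the $\xi_i$, their signs are independent and uniform. We distinguish two cases.

*Case 1: $\sum_i\mathbb E[\xi_i^2;\sqrt\theta<|\xi_i|\le\theta^2]\ge1/\theta$.* The probabilities $p_i=\mathbb P(|\xi_i|>\sqrt\theta)$ satisfy $p_i\le\theta^{-7}$ and $\sum p_i\ge\theta^{-5}$. So we can form $r=\lceil\sqrt\theta\rceil$ disjoint groups of indices, each with $\sum p_i\in[\theta^{-6},2\theta^{-6}]$. With probability at least $(\theta^{-6}/2)^r$, each group contains a variable exceeding $\sqrt\theta$ in absolute value. Select one from each group. With conditional probability at least $2^{-r-1}$, the selected variables are positive and the others have a nonnegative sum. The total then exceeds $\theta$, and this happens with probability at least $e^{-O(\sqrt\theta\ln\theta)}$.

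*Case 2: otherwise.* Put $\zeta_i=\xi_i\mathbb I\{|\xi_i|\le\sqrt\theta\}$ and $v_i=\mathbb E\zeta_i^2$. Keep a set of indices with $\sum v_i\in[1-2/\theta,1]$. By symmetry, the discarded terms cost at most a factor of two in probability, so it suffices to bound the probability of $E=\{\sum\zeta_i\ge\theta-\theta^{7/8}\}$.

Let $\mathbb Q$ be the product measure under which $\zeta_i$ has relative density
$$\frac{\theta\zeta_i+\sqrt{1+\theta^2\zeta_i^2}}{z_i}=\frac{e^{\operatorname{arsinh}(\theta\zeta_i)}}{z_i},\qquad z_i=\mathbb E\sqrt{1+\theta^2\zeta_i^2}.$$
Here $0\le z_i-1\le\theta^2v_i/2\le\theta^{-4}$. By symmetry, $\mathbb E_{\mathbb Q}\zeta_i=\theta v_i/z_i$ and $\mathbb E_{\mathbb Q}\zeta_i^2\le2\theta^{3/2}v_i$. Under $\mathbb Q$ the sum has mean at least $\theta-3$ and variance at most $2\theta^{3/2}$, so $\mathbb Q(E)=1-o(1)$.

We have $y\operatorname{arsinh}y\le\sqrt{1+y^2}-1+y^2/2$ for all $y$, and $\ln z\ge(z-1)-(z-1)^2$ for $z\ge1$. The relative entropy of coordinate $i$ is therefore
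$$\frac{\mathbb E[\theta\zeta_i\operatorname{arsinh}(\theta\zeta_i)]}{z_i}-\ln z_i\le\frac{\theta^2v_i}2+(z_i-1)^2\le(1+\theta^{-4})\frac{\theta^2v_i}2.$$
We conclude with the data-processing bound $\ln(1/\mathbb P(E))\le(\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln2)/\mathbb Q(E)$. ∎

**Proof of Theorem 4.3.** Fix permutations for which Lemma B.2 holds, and fix $x$. We may assume that $\max|Y|\le B$ and that $\mathbb P(|Y|\ge a)<a^{-6}$ for all $a\in[\theta,B]$, since otherwise the conclusion holds. As $\mathbb EY^2=1$, this gives
$$\mathbb EY^4\le\theta^2+\mathbb E[Y^4;|Y|>\theta]\le\theta^2+3\theta^{-2}\le2\theta^2. \tag{5}$$

*Step 1: variances.* Let $V_v$ be the mean square of the array $Y_v^\lambda$. At a leaf it equals $\|\hat x_v\|^2/m$. A gate adds the mean squares of its inputs, so
$$V_v=\frac1q\sum_{c\text{ child of }v}V_c. \tag{6}$$
Thus $V_v$ does not depend on $\lambda$, and $q^{-l}\sum_{\text{depth }l}V_v=1$. For $u\in\mathbb F^j$, Parseval's identity gives
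$$\sum_wV_{(u,w)}=q^j\|x(u,\cdot,\cdot)\|^2/m\le B^2.$$
By (6), the same bound holds at every depth. In particular, the variances in any column add up to at most $B^2$.

*Step 2: a level at which $x$ is spread out.* Let $\mu_v^\lambda$ be the mean fourth power of $Y_v^\lambda$, and set
$$S_l=q^{-l}\sum_{\text{depth }l}V_v^2,\qquad F_l=q^{-l-1}\sum_\lambda\sum_{\text{depth }l}\mu_v^\lambda.$$
The mean fourth power of the output of a gate is the sum of those of its inputs plus $6\,\mathbb E\,y_a^2y'^2_{\sigma(a)}$. Hence $F_l\le F_0=\mathbb EY^4$.

By (3), this extra term is at least $6\,\mathbb Ey_a^2\,\mathbb Ey_a'^2-24\Gamma$. Over the gates of one line, the main terms add up to $3\sum V_cV_{c'}$, summed over ordered pairs of distinct children on the line. Two children in different columns lie on exactly one line. So the total over all lines of all slopes at a node $v$ is at least $3\big((qV_v)^2-B^2qV_v\big)$. Multiplying by $q^{-l-1}$ and summing over the nodes at depth $l-1$ gives
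$$F_{l-1}\ge F_l+3S_{l-1}-\frac{3B^2}q-24\sum_{\text{stage }l}\omega\Gamma .$$
We sum over $l\in[j]$ and use (5) and Lemma B.2. For large $q$,
$$\sum_{l<j}S_l\le\theta^2. \tag{7}$$
Since $j\ge\theta^{10}$, we can fix $l<j$ with $S_l\le\theta^{-8}$.

*Step 3: an independent model.* Choose a uniform slope $\lambda$ and an independent uniform intercept at each node. Let $T$ be the set of nodes at depth $l$ reached from the root along the chosen lines. Then $\mathbb P(v\in T\mid\lambda)=q^{-l}$. Given $\lambda$ and $T$, let $\xi_v$ be a uniform entry of $Y_v^\lambda$ with a uniform sign, independently for each $v\in T$. Set $Z=\sum_{v\in T}\xi_v$.

We compare characteristic functions. The mean of $\cos(s\,\cdot)$ over the output of a gate is $\mathbb E[\cos sy_a\cos sy'_{\sigma(a)}]$. By (3), it is within $s^4\Gamma$ of the product of the two input means. Replacing it by this product at every gate of stages $1,\dots,l$ turns $\mathbb E\cos sY$ into $\mathbb E\cos sZ$. All factors lie in $[-1,1]$, so errors add at each gate and are averaged over intercepts and slopes. Therefore
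$$|\mathbb E\cos sY-\mathbb E\cos sZ|\le s^4\sum\omega\Gamma\le s^4q^{-1/8}.$$

Let $\tilde Y$ be $Y$ with a uniform sign. Let $\varphi$ be a translate of a fixed smooth function, chosen to increase from $0$ at $t-1$ to $1$ at $t$. Fourier inversion gives
$$|\mathbb E\varphi(\tilde Y)-\mathbb E\varphi(Z)|\le q^{-1/8}\int|s|^3\,|\widehat{\varphi'}(s)|\,ds.$$
Uniformly in $t$, it follows that
$$\mathbb P(|Y|\ge t-1)\ge\mathbb P(Z\ge t)-O(q^{-1/8}). \tag{8}$$

*Step 4: the tail of the model.* Define
$$U=\sum_{v\in T,\ V_v\le\theta^{-6}}\mathbb E\big[\xi_v^2;\,|\xi_v|\le\theta^2\ \big|\ \lambda,T\big].$$
The two truncations remove little variance on average:
$$\mathbb EU\ge1-\theta^6S_l-\theta^{-4}F_l\ge1-3\theta^{-2}.$$
Consider two distinct nodes at depth $l$ whose last common ancestor has depth $i$. For both to lie in $T$, this ancestor must be reached, the slope and its intercept must take prescribed values, and both branches must then be followed. This has probability at most $q^{-i}q^{-2}q^{-2(l-i-1)}$. By (6), such pairs contribute at most $S_i$ to $\mathbb E(\sum_{v\in T}V_v)^2$, and the diagonal contributes $S_l$. So (7) gives $\mathbb EU^2\le\theta^2$. By the Cauchy–Schwarz inequality,
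$$\mathbb P(U\ge1-1/\theta)\ge(\theta^{-1}-3\theta^{-2})^2/\theta^2\ge\theta^{-5}.$$
On this event Lemma B.3 applies, and we obtain
$$\mathbb P(Z\ge\theta-\theta^{7/8})\ge e^{-(1+o(1))\theta^2/2}\ge q^{-1/10-o(1)}.$$
This dominates the error in (8). Hence $\mathbb P(|Y|\ge a_0)\ge e^{-(1+o(1))\theta^2/2}$. ∎

**Proof of Corollary 4.4.** Take $\theta^2=(\ln q)/5$. Then $m\ge q^{4j}$, so $h=\sqrt m/q^j$ is a power of two with $h\ge q^j$. Build the tower on the $1$-system of order $h^2$, and add the standard basis. Let $\|x\|^2=m$. Either $\|x\|_\infty>B$, or Theorem 4.3 gives a coefficient of absolute value at least $a_0$. Both $B$ and $a_0$ exceed $\sqrt{(\ln q)/6}$ for large $q$.

Conversely, write any $q+1$ real mutually unbiased bases in the coordinates of the first one. The others become normalized Hadamard matrices, and (2) with $y=0$ gives a unit vector whose coefficients are all $O(\sqrt{(\ln q)/m})$. ∎

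**Proof of Theorem 4.5.**

*Parameters.* Either $k=16$, or minimality gives $(4\ln q/k)^5+1>\ln d/(8\ln q)\to\infty$. In both cases $\theta\to\infty$ and $k=o(\ln q)$. If $(\ln q)^6\le\ln d$, then $k=16$ satisfies the condition of line 1 for large $q$. We also have $\theta^2\le(\ln q)/8$ and $q^{2j}\le d^{1/4}$.

By the prime number theorem for arithmetic progressions (Davenport, 2000), the interval $[y-y/\ln^2y,\,y]$ contains a prime congruent to $3$ modulo $4$ for large $y$. Hence $p\ge d^{1/3}$ and $d'=d-km=O(d/\ln^2d)$. It follows that $n=(2-o(1))qd$, and that Lemma B.1 and Theorem 4.3 apply. Fix a tower for which the conclusion of Theorem 4.3 holds.

*Packing.* The points $(u_{i,c},f_{i,c})$ and $(-u_{i,c},f_{i,c})$ have inner product $d'-km<0$. Now take $(i,c)\ne(i',c')$. If $i=i'$, then $u_{i,c}$ and $u_{i',c'}$ are orthogonal. If $i\neq i'$, they use distinct rows of the tower in every block, so
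$$|\langle u_{i,c},u_{i',c'}\rangle|\le2k\sqrt m\le2\sqrt{kd}.$$
The two fillers are opposite or independent. By Hoeffding's inequality, with probability at least $1-1/n$, all inner products between such fillers are at most $\sqrt{6d'\ln n}=o(\sqrt d)$. This proves the first inequality.

*Covering.* It suffices to show that every $x\in\mathcal X$ has inner product at least $ka_0\sqrt m$ with some design point, because
$$ka_0\sqrt m=(1-o(1))\sqrt{km\cdot k\theta^2}=(1-o(1))\sqrt{2(1-\varepsilon)d\ln q}.$$
Note that $ka_0\le2(\ln q)/\theta=o(B)$. Write $x=(\bar x,x')$ with $\bar x=(x_1,\dots,x_k)$, following the blocks of the design.

Suppose first that $|\langle x_g,v_{g,i}\rangle|>B\sqrt m$ for some $g$ and $i$. Since $A$ is a Hadamard matrix,
$$\frac1k\sum_c\langle\bar x,u_{i,c}\rangle^2=\sum_{g}\langle x_g,v_{g,i}\rangle^2>B^2m.$$
So $|\langle\bar x,u_{i,c}\rangle|>B\sqrt m$ for some $c$. If $\langle x',f_{i,c}\rangle\ge-B\sqrt m/2$, one of the points $(\pm u_{i,c},f_{i,c})$ has inner product at least $B\sqrt m/2$ with $x$. Otherwise, one of the two points with filler $-f_{i,c}$ does. Such an $x$ is therefore covered for every outcome of lines 3 and 5.

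For any other $x$, Theorem 4.3 provides a threshold $a_g\in[a_0,B]$ for each block $x_g$. Let $p_g$ be the probability that a uniformly chosen and uniformly signed row has inner product at least $a_g\sqrt m$ with $x_g$. Then
$$p_g\ge\tfrac12a_g^{-6}e^{-(1+o(1))\theta^2/2}.$$
Let $r\le k$ be minimal with $a_1+\dots+a_r\ge ka_0$. Then $\sum_{g\le r}\ln a_g\le ka_0+\ln B=o(\ln q)$. Since $k\theta^2/2=(1-\varepsilon)\ln q$ and $k=o(\ln q)$,
$$\mu:=qm\prod_{g\le r}\frac{p_g}2\ge d\,q^{\varepsilon-o(1)},$$
uniformly in $x$.

Set $I_0=[qm]$ and $I_g=\{i\in I_{g-1}:\langle x_g,v_{g,i}\rangle\ge a_g\sqrt m\}$. Given $I_{g-1}$, the rows are sampled without replacement and signed independently. The binomial Chernoff bound therefore applies (Hoeffding, 1963), and
$$\mathbb P\big(|I_g|<p_g|I_{g-1}|/2\ \big|\ I_{g-1}\big)\le e^{-p_g|I_{g-1}|/8}.$$
Hence $|I_r|\ge\mu$, except with probability at most $ke^{-\mu/4}$.

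Condition on all the orderings and on the signs of the first $r$ blocks. For $i\in I_r$, these blocks contribute at least $ka_0\sqrt m$ to $\langle x,(u_{i,1},f_{i,1})\rangle$. The contributions of the remaining blocks and the filler are symmetric and independent over $i$. So at least one of them is nonnegative, except with probability $2^{-\mu}$.

Thus $x$ fails to be covered with probability at most $(k+1)e^{-\mu/4}$. Since $\mu/d\to\infty$ uniformly in $x$, a union bound over the $2^d$ points of $\mathcal X$ completes the proof. ∎
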